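\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate,1]{label=(\roman*)}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}

\title{The Highest Double Descent Peak for Ridge Regression\\ With Gaussian Spiked Covariances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Risk formulas for regression with a spiked covariance are usually derived one model at a time from a limiting spectrum. We study the worst case over all centered, jointly Gaussian models. Consider $n$ samples, $r\le n-2$ spikes of any strength, a bulk of total variance at most $\tau^2$, a target of variance at most one, and ridge penalty $\mu^2>0$. We show that the expected test error never exceeds
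\[
\frac{n-1}{n-r-1}\left(1+\frac{\pi}{4}\,\frac{\tau}{\mu}\right),
\]
and we construct examples showing that this is tight within a factor of two for all $n,r,\tau,\mu$. The constant $\pi/4$ is sharp when $1\ll n-r\ll\tau/\mu$. For fixed $\tau/\mu$ and $n-r\to\infty$, the exact second factor is $\frac12(1+\sqrt{1+\tau^2/\mu^2})$, and an isotropic bulk at the peak observed by Li and Sonthalia is extremal. We also find where their variance formula stops being valid. For a $d\times d$ data matrix with Gaussian bulk, it is correct to leading order when $1\ll\tau/\mu\ll d$, and too small by a factor of $\pi/2$ when $1\ll d\ll\tau/\mu$.
\end{abstract}

\section{Introduction}

The risk of ridge regression is well understood when the sample size and the dimension grow proportionally \citep{krogh,dobriban,hastie}. Spiked covariances are of particular interest, because a gradient step on the inner layer of a two-layer network adds a low-rank term to its feature matrix \citep{ba,moniri}.

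With this motivation, \citet{source} studied data of the form
\[
X=Z+A\in\R^{n\times d},
\]
where the \emph{spike} $Z$ has rank one and the \emph{bulk} $A$ has entries of variance $\tau^2/d$. They expressed the risk through the Marchenko--Pastur law, with a correction that describes the effect of the spike on finite matrices. For penalty $\mu^2$, they observed numerically that the risk peaks at
\begin{equation}\label{eq:peak}
\frac dn=\frac{\tau^2}{\tau^2+\mu^2}.
\end{equation}
They left three extensions open: other bulk spectra, dependence between the spike and the bulk, and multiple spikes.

We ask how much these extensions can change the answer. \emph{If the bulk, the spikes and their dependence are chosen adversarially, how high can the peak be? Does the limiting spectrum predict that height?} For Gaussian data, the answers are governed by the ratio
\[
\rho:=\tau/\mu .
\]

\paragraph{Contributions}
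\begin{enumerate}[leftmargin=*]
\item We determine the worst expected test error over centered, jointly Gaussian models within a factor of two, for every $n$, every $r\le n-2$ and every $\rho>0$ (Theorem~\ref{thm:worst}). It is the product of a spike factor $(n-1)/(n-r-1)$ and a bulk factor of order $1+\rho$. For $n\ge2$ and $r\ge n-1$, it is infinite.
\item We find the bulk factor exactly in two limits. For fixed $\rho$ and $n-r\to\infty$, no bulk is worse than the isotropic one at the peak \eqref{eq:peak}. For $1\ll n-r\ll\rho$, we construct examples that exceed this asymptotic worst case by a factor of $\pi/2$, and we prove that no Gaussian example exceeds it by more.
\item In the model of \citet{source} with a Gaussian bulk, we bound the variance due to label noise for a deterministic signal of any strength (Theorem~\ref{thm:fixed}). At $n=d$, their formula for this term is correct to leading order for $1\ll\rho\ll d$ and cannot be extended to $\rho\gg d$.
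\end{enumerate}

\paragraph{Other Related Works}
\citet{xli} located the peak \eqref{eq:peak} for $\tau=1$ and noiseless labels. \citet{kausik} treat low-rank signals, and \citet{phase} treat a Gaussian spike with misspecified targets and no penalty. The growth of the isotropic peak like $1/\mu$ can be read from the formulas of \citet{krogh}. \citet{kim} gives a recent replica account of such peaks, and \citet{holzmueller} proves lower bounds on the ridgeless peak.

The closest work to Theorem~\ref{thm:worst} is \citet{zhou}. They bound the deterministic equivalent of the risk by splitting the spectrum into a head and a tail, and they note that a pure noise target maximizes the cost of overfitting. Our results concern the true expected risk, whose worst case turns out to be larger. Finite-sample comparisons with the deterministic equivalent \citep{cheng,misiakiewicz} and the bounds of \citet{tsigler} need enough explicit or implicit regularization, so they do not cover an arbitrarily weak penalty at $n=d$. \citet{mourtada} bound the expected risk for every penalty when $\|x\|\le\tau$, with a variance term that grows like $\rho^2$. Our Gaussian bound is linear in $\rho$ and does not depend on the strength of the spikes.

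Our main tool is a bound on the density of singular values. Related estimates for Gaussian perturbations appear in \citet{sankar,aizenman,banks,hu}. The behavior near zero of an unperturbed square Gaussian matrix, which is the source of the number $\pi/2$, is classical \citep{edelman,verbaarschot}. We show that it is extremal among all means, row covariances and aspect ratios.

\paragraph{Paper structure}
Section~\ref{sec:background} recalls the asymptotic prediction and explains why it does not settle the question. Section~\ref{sec:setting} defines the models, Section~\ref{sec:results} states the results, and Section~\ref{sec:limits} lists what remains open. The appendices contain the proofs.

\section{Challenges With the Worst Case}\label{sec:background}

\subsection{Random Matrix Theory Background}

We call a matrix \emph{standard Gaussian} if its entries are independent $\mathcal N(0,1)$ variables. The singular values of $X$ are denoted by $s_i(X)$. Ridge regression amplifies the noise along a singular direction by
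\[
f_\mu(s):=\frac{s^2}{(s^2+\mu^2)^2}.
\]
This function increases on $[0,\mu]$ and then decreases. It satisfies
\begin{equation}\label{eq:f}
f_\mu(\mu)=\frac1{4\mu^2},\qquad \int_0^\mu f_\mu=\frac1\mu\left(\frac\pi8-\frac14\right),\qquad \int_0^\infty f_\mu=\frac{\pi}{4\mu}.
\end{equation}

\begin{theorem}[\citealp{mp}]\label{thm:mp}
Let $G\in\R^{n\times d}$ be standard Gaussian, with $n\to\infty$ and $d/n\to c\in(0,\infty)$. The empirical spectral distribution of $G^TG/n$ converges weakly, almost surely, to the probability measure $\nu_c$ with
\[
\int\frac{t}{x+t}\,d\nu_c(x)=\frac{\sqrt{(1+c+t)^2-4c}-(1-c+t)}{2c},\qquad t>0.
\]
\end{theorem}

\begin{example}\label{ex:mp}
Let $A=\tau G/\sqrt d$ and fix $\rho$. Differentiating the formula above in $t$ and using bounded convergence gives
\[
\frac{\tau^2}{d}\,\E\sum_i f_\mu(s_i(A))\ \longrightarrow\ c\int\frac{x}{(x+t)^2}\,d\nu_c(x)=\frac12\left(\frac{1+c+t}{\sqrt{(1+c+t)^2-4c}}-1\right),\qquad t=\frac c{\rho^2}.
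\]
At the aspect ratio \eqref{eq:peak} we have $t=1-c$, and the limit equals $P(\rho)-1$, where
\[
P(\rho):=\frac{1+\sqrt{1+\rho^2}}{2}.
\]
For large $\rho$, the limit is $\rho/2+O(1)$ both at this aspect ratio and at $c=1$.
\end{example}

\subsection{Challenges With Uniform Bounds}

\paragraph{Small singular values}
At $n=d$, the smallest singular values of $A$ are spaced about $\tau/d$ apart. If $\mu\ll\tau/d$, then $f_\mu$ is concentrated on a window much narrower than this spacing. Weak convergence gives no information about such a window.

\paragraph{Arbitrary spectra}
The worst covariance may depend on $n$ and $\mu$. It need not have a limiting spectrum, a bounded condition number, or a dimension proportional to $n$.

\paragraph{Strong spikes}
The test error weights each direction by its variance. A bound in terms of the full trace therefore diverges as the spikes grow, so the spikes need a separate argument.

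\section{Problem Setting}\label{sec:setting}

\subsection{Data Model}

We use two models. The first contains Gaussian versions of all three extensions.

\begin{defn}[Gaussian Spiked Class]
The class $\mathcal M(r,\tau)$ consists of all centered, jointly Gaussian pairs $(x,y)\in\R^d\times\R$, in any finite dimension $d$, with $\E y^2\le1$ and
\[
x=z+a,\qquad z\text{ in a fixed subspace of dimension at most }r,\qquad \E\|a\|^2\le\tau^2 .
\]
\end{defn}

The spike $z$ may have any size and may be correlated with the bulk $a$. By Ky Fan's principle, the condition on $x$ says exactly that the eigenvalues of its covariance, apart from the $r$ largest, sum to at most $\tau^2$.

The second is the \emph{fixed-signal model} $X=Z+A$. Here $Z\in\R^{n\times d}$ is deterministic and $A$ has independent $\mathcal N(0,\tau^2/d)$ entries. The choice $Z=\theta vu^T$, with unit vectors $u$ and $v$, gives the model of \citet{source} with a Gaussian bulk.

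\subsection{Target Functions}

The signal-only target $y=z^T\beta_*+\varepsilon$ and the signal-plus-noise target $y=(z+a)^T\beta_*+\varepsilon$ both belong to $\mathcal M(r,\tau)$ when $(z,a,\varepsilon)$ is centered and jointly Gaussian and $y$ is normalized. Without the normalization, our upper bounds are multiplied by $\E y^2$.

\subsection{Least Squares Estimation and Risk}

Given data $X$, labels $Y\in\R^n$ and $\mu>0$, the estimator is
\[
\hat\beta=\arg\min_\beta\ \|Y-X\beta\|^2+\mu^2\|\beta\|^2 .
\]

\paragraph{Worst-Case Risk:} In the Gaussian spiked class, we train on $n$ independent copies of $(x,y)$ and test on another copy. Define
\[
W(n,r,\rho):=\sup_{\mathcal M(r,\tau)}\E\big(y-x^T\hat\beta\big)^2 .
\]
Rescaling $x$ shows that this depends on $\tau$ and $\mu$ only through $\rho$.

\paragraph{Noise Variance:} In the fixed-signal model, define
\begin{equation}\label{eq:V}
\cV:=\frac{\tau^2}{d}\,\E\sum_i f_\mu(s_i(X)).
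\end{equation}
For independent label noise of unit variance and equal training and test bulks, this is the term that \citet{source} call $\mathbf{Variance_{A_{trn},\varepsilon_{trn}}}$. For either target, the ridge risk is $\cV$ plus nonnegative terms. A lower bound on $\cV$ is thus also a lower bound on the risk.

\section{Worst-Case Generalization Error}\label{sec:results}

We first state the result for the whole Gaussian class. Its proof is in Appendix~\ref{app:worst}.

\begin{theorem}[Worst-Case Risk for Gaussian Spiked Models]\label{thm:worst}
Let $n\ge2$ and $\rho>0$. If $r\ge n-1$, then $W(n,r,\rho)=\infty$. If $0\le r\le n-2$, put $k=n-r$ and define $B$ by
\[
W(n,r,\rho)=\frac{n-1}{n-r-1}\,B .
\]
Then the following hold.
\begin{enumerate}
\item $\displaystyle \frac12\left(1+\frac\pi4\rho\right)\le B\le 1+\frac\pi4\rho$.
\item $B\le P(\rho)+2\rho^2\sqrt{(1+\rho^2)/k}$. For fixed $\rho$, we have $B\to P(\rho)$ as $k\to\infty$, uniformly in $r$.
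\item $B\ge\left(\frac\pi4-\frac1k\right)\rho-2k$. Hence $B/\rho\to\pi/4$ if $k\to\infty$ and $\rho/k\to\infty$.
\end{enumerate}
\end{theorem}

All of the lower bounds come from one family of examples. It has $r$ spikes whose strength tends to infinity, an isotropic bulk in $p$ further dimensions, and a pure noise target. For part (ii) we take $p/k\to\tau^2/(\tau^2+\mu^2)$, which is the peak \eqref{eq:peak} after one sample has been spent on each spike. For fixed $r$ and $\rho$, changing the bulk spectrum or correlating it with the spikes therefore cannot raise the limiting peak. If $r/n\to\alpha<1$, the worst-case risk tends to $P(\rho)/(1-\alpha)$.

Part (iii) shows that this asymptotic worst case is not a valid bound for finite matrices. For fixed $r$, the two limits do not commute:
\[
\lim_{\rho\to\infty}\lim_{n\to\infty}\frac{W}{\rho}=\frac12,
\qquad\qquad
\lim_{n\to\infty}\liminf_{\rho\to\infty}\frac{W}{\rho}=\frac\pi4 .
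\]
The next theorem shows the same change of constant for every fixed signal of low rank. Its proof is in Appendix~\ref{app:fixed}.

\begin{theorem}[Peak Height for a Fixed Signal]\label{thm:fixed}
Consider the fixed-signal model with $\tau,\mu>0$.
\begin{enumerate}
\item For all $n$, $d$ and $Z$, we have $\cV\le\frac\pi4\rho$.
\item If $n=d$ and $Z$ has rank at most $r<d$, then
\[
\cV\ \ge\ \max\left\{\left(\frac\pi4-\frac{r+1}{d}\right)\rho-2d,\ \ \left(\sqrt{\frac{1-r/d}{3}}-0.16\right)\rho-\frac12\right\}.
\]
\item Let $n=d\to\infty$, and let $Z$ have rank at most $r=o(d)$. Then
\[
\frac{\cV}{\rho}\ \longrightarrow\
\begin{cases}1/2&\text{if }\rho\to\infty\text{ and }(r+1)\rho/d\to0,\\ \pi/4&\text{if }\rho/d\to\infty.\end{cases}
\]
\end{enumerate}
\end{theorem}

\paragraph{How Far the Asymptotic Formula Extends:}
Theorem~4 of \citet{source} gives expressions for $\cV$ when $c<1$ and when $c>1$, and the two agree at $c=1$. Expanding their common value for fixed $\theta/\tau$ and large $\rho$ gives
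\[
\left(\frac12-\frac{\theta^2}{4d(\theta^2+\tau^2)}\right)\rho+O(1).
\]
They assume that $\mu$ is fixed and $\tau^2\ll d$, which for $\mu>0$ means $\rho\ll\sqrt d$. By Theorem~\ref{thm:fixed}(iii), the leading order at $n=d$ is correct on the larger range $1\ll\rho\ll d$. Once $\rho\gg d$, the ratio of the true variance to the formula tends to $\pi/2$. The spike correction has relative size $O(1/d)$ and cannot close this gap.

\paragraph{Spikes That Depend on the Whole Sample:}
Theorem~\ref{thm:worst} allows Gaussian dependence between the spike and the bulk within each data point. If the spike may instead be any function of the matrix $A$, the variance can grow quadratically in $\rho$.

\begin{prop}[Adaptive Spikes]\label{prop:adaptive}
Let $n=d$ and $1\le r\le d$. The supremum of \eqref{eq:V} over measurable choices $Z=Z(A)$ of rank at most $r$ satisfies
\[
\frac{r\rho^2}{4d}\ \le\ \sup_Z\cV\ \le\ \frac\pi4\rho+\frac{r\rho^2}{2d}.
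\]
\end{prop}

So a bound of order $\rho$ survives arbitrary dependence exactly when $r\rho=O(d)$. The proof is in Appendix~\ref{app:adaptive}.

\paragraph{Proof Idea}
We rotate one column of the Gaussian noise toward an independent copy. During a full turn, any given level is a singular value at most four times, and this bounds the mean density of singular values. The rotation argument comes from the bound of \citet{kane} on Gaussian surface area. We then average over a Gaussian choice of the column direction, in the spirit of \citet{sankar}. Giving that direction the covariance of the bulk produces the correct weights and the sharp constant.

For the spikes, we use the leave-one-column-out formulas familiar from \citet{bartlett}. The error along one spike is at most $1/(n-2)$ times the risk of a problem with one fewer sample and one fewer spike. Induction then gives the factor $(n-1)/(n-r-1)$. For the lower bounds, we project out the spikes and prove estimates for square Gaussian matrices that hold in every dimension.

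\section{Limitations and Future Work}\label{sec:limits}

\paragraph{Intermediate Penalties}
Outside the limits in Theorem~\ref{thm:worst}(ii) and (iii), a gap of up to a factor of two remains. We also do not determine the limit of $\cV/\rho$ when $\rho/d$ tends to a positive constant.

\paragraph{Scope of the Bounds}
The proofs use Gaussianity throughout, so they do not apply directly to nonlinear network features. Theorem~\ref{thm:fixed} controls the noise variance and gives no upper bound on the other terms of the fixed-signal risk. All of our results concern expectations. When $\rho\gg d$, a singular value of order $\mu$ occurs with probability $O(d/\rho)$ by Lemma~\ref{lem:upper}, so the expected risk need not be typical.

\section{Conclusion}

For centered Gaussian data, the worst-case ridge risk splits into a factor that counts the spikes and a factor that compares the bulk with the penalty. At a fixed penalty ratio, the Marchenko--Pastur peak gives the worst bulk factor in the large-sample limit. With a very weak penalty, finite matrices exceed that prediction by a factor approaching $\pi/2$, and this factor is optimal.

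\appendix

\section{Proof of Theorem~\ref{thm:fixed} (Fixed Signal)}\label{app:fixed}

The proof has five steps. We write $\chi_k$ for the norm of a standard Gaussian vector in $\R^k$. The Gaussian Poincar\'e inequality gives $\operatorname{Var}\chi_k\le1$, so $\sqrt{k-1}\le\E\chi_k\le\sqrt k$.

\subsection{Step 1: Bound the density of singular values from above}

\begin{lem}\label{lem:upper}
Let $X=Z+G\Sigma^{1/2}\in\R^{n\times d}$, where $Z$ is deterministic, $G$ is standard Gaussian and $\Sigma\succ0$. Let $s_i$ and $v_i$, for $i\le\min(n,d)$, be the singular values and right singular vectors of $X$. For every measurable $F\ge0$,
\begin{equation}\label{eq:density}
\E\sum_i F(s_i)\,v_i^T\Sigma v_i\ \le\ \sqrt{\Tr\Sigma}\int_0^\infty F(s)\,ds .
\end{equation}
Moreover, for every $\Sigma\succeq0$,
\begin{equation}\label{eq:ridgebound}
\E\Tr\big[\Sigma X^TX(X^TX+\mu^2I)^{-2}\big]\ \le\ \frac{\pi\sqrt{\Tr\Sigma}}{4\mu}.
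\end{equation}
\end{lem}

\begin{proof}
Fix a unit vector $w\in\R^d$ and put $b=\Sigma^{1/2}w$. Let $g=Gw$, and let $g'$ be an independent standard Gaussian vector in $\R^n$. For $t\in[0,2\pi)$, define
\[
g_t=g\cos t+g'\sin t,\qquad X_t=Z+G(I-ww^T)\Sigma^{1/2}+g_tb^T .
\]
For each $t$, the matrix $X_t$ has the law of $X$. The derivative $\dot g_t$ is standard Gaussian and independent of $X_t$.

\emph{Counting crossings.} Put $e=b/\|b\|$. Then $X_tX_t^T=C+(X_te)(X_te)^T$, where $C=X_t(I-ee^T)X_t^T$ does not depend on $t$. Hence
\[
\det(X_tX_t^T-s^2I)=\det(C-s^2I)+(X_te)^T\operatorname{adj}(C-s^2I)\,(X_te)
\]
is a trigonometric polynomial in $t$ of degree at most two. If $s>0$ is not a singular value of $X_0$, this polynomial is nonzero and has at most four roots in $[0,2\pi)$.

Let $E$ be the set of $t$ at which the singular values of $X_t$ are positive and distinct. Each fixed $t$ lies in $E$ almost surely, because $X_t$ has a density. The ordered singular values $s_i(t)$ are Lipschitz in $t$, so the one-dimensional area formula gives
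\[
\int_E\sum_iF(s_i(t))\,|\dot s_i(t)|\,dt=\int_0^\infty F(s)\,\#\{(i,t):t\in E,\ s_i(t)=s\}\,ds\le4\int_0^\infty F .
\]

\emph{Averaging.} On $E$ we have $\dot s_i=(u_i^T\dot g_t)(b^Tv_i)$, where $u_i$ and $v_i$ are the singular vectors of $X_t$. Given $X_t$, the factor $|u_i^T\dot g_t|$ has mean $\sqrt{2/\pi}$. We take expectations and divide by $2\pi\sqrt{2/\pi}$ to get
\[
\E\sum_iF(s_i)\,|w^T\Sigma^{1/2}v_i|\le\sqrt{2/\pi}\,\|w\|\int_0^\infty F .
\]
By homogeneity, this holds for every $w\in\R^d$. Now average over an independent $w\sim\mathcal N(0,\Sigma)$. We have $\E\|w\|\le\sqrt{\Tr\Sigma}$ and
\[
\E_w|w^T\Sigma^{1/2}v_i|=\sqrt{2/\pi}\,\|\Sigma v_i\|\ge\sqrt{2/\pi}\;v_i^T\Sigma v_i .
\]
This proves \eqref{eq:density}.

Taking $F=f_\mu$ gives \eqref{eq:ridgebound} for $\Sigma\succ0$. For singular $\Sigma$, apply this to $\Sigma+\delta I$ and let $\delta\downarrow0$, using bounded convergence.
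\end{proof}

\subsection{Step 2: Bound the density near zero from below}

In Steps 2 to 5, $G_k$ denotes a $k\times k$ standard Gaussian matrix.

\begin{lem}\label{lem:lower}
For every $k\ge1$ and measurable $F\ge0$,
\[
\E\sum_iF(s_i(G_k))\ge\E\chi_k\int_0^\infty F(s)\,(1-ks^2)_+\,ds .
\]
\end{lem}

\begin{proof}
By the Wishart eigenvalue law \citep[Section 3.2]{muirhead}, the unordered singular values have density
\[
\frac1{N_k}\prod_{i<j}|s_i^2-s_j^2|\prod_ie^{-s_i^2/2},\qquad N_k=\prod_{j=1}^k\frac{2^{j-3/2}\,\Gamma(j/2)\,\Gamma(1+j/2)}{\Gamma(3/2)} .
\]
Since $\E\chi_k=\sqrt2\,\Gamma(\frac{k+1}2)/\Gamma(\frac k2)$, the duplication formula gives $N_k/N_{k-1}=k!/\E\chi_k$. Integrating out $k-1$ variables shows that the mean counting measure has density
\[
\psi_k(s)=\E\chi_k\cdot e^{-s^2/2}\cdot\frac{\E\,|\det(G_{k-1}^TG_{k-1}-s^2I)|}{(k-1)!}.
\]
A principal minor of $G_{k-1}^TG_{k-1}$ of order $k-1-j$ has mean $(k-1)!/j!$. Therefore
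\[
\frac{\E\det(G_{k-1}^TG_{k-1}-s^2I)}{(k-1)!}=\sum_{j=0}^{k-1}\binom{k-1}{j}\frac{(-s^2)^j}{j!}.
\]
For $ks^2\le1$, the terms alternate and decrease in size, so the sum is at least $1-(k-1)s^2$. Together with $e^{-s^2/2}\ge1-s^2$, this gives $\psi_k(s)\ge(1-ks^2)\,\E\chi_k$.
\end{proof}

\subsection{Step 3: Compare the Stieltjes transform with its limit}

For $k=1$, the lower bound below is the Mills ratio inequality of \citet{birnbaum}. The proof uses a theorem of \citet{dykstra}: the ordered eigenvalues of a nonsingular real Wishart matrix with identity covariance are \emph{associated}. This means that any two bounded, coordinatewise nondecreasing functions of them have nonnegative covariance.

\begin{lem}\label{lem:stieltjes}
For $k\ge1$ and $m>0$, let $h(m)=m\,\E\Tr(G_k^TG_k+m^2I)^{-1}$. Then
\[
\sqrt{k+\frac{m^2}4}-\frac m2\ \le\ h(m)\ \le\ \sqrt k+\frac1m .
\]
\end{lem}

\begin{proof}
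Write $G=G_k$, $\lambda=m^2$ and $R=(G^TG+\lambda I)^{-1}$. Direct differentiation gives
\[
\frac{\partial(GR)_{ij}}{\partial G_{ij}}=R_{jj}-(GR)_{ij}^2-(GRG^T)_{ii}R_{jj}.
\]
Applying Gaussian integration by parts to $\sum_{i,j}G_{ij}(GR)_{ij}=k-\lambda\Tr R$, we obtain
\begin{equation}\label{eq:stein}
k-\lambda\E\Tr R=\lambda\E(\Tr R)^2-\E\Tr R+\lambda\E\Tr R^2 .
\end{equation}
By Jensen's inequality, this implies $k\ge h^2-h/m$, which gives the upper bound.

For the lower bound, note that $h'=\E\Tr R-2\lambda\E\Tr R^2$. Thus \eqref{eq:stein} can be written as
\[
h'=\lambda\,\E\big[(\Tr R)^2-\Tr R^2\big]+mh-k .
\]
Let $R^{(i)}$ be the resolvent obtained after deleting column $i$ of $G$. The Schur complement formula gives $R^{(i)}_{jj}=R_{jj}-R_{ij}^2/R_{ii}$ for $j\neq i$. Consequently,
\[
(\Tr R)^2-\Tr R^2=\sum_iR_{ii}\Tr R^{(i)},\qquad \E\Tr R^{(i)}\le\Big(1-\frac1k\Big)\E\Tr R .
\]
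Suppose $k\ge2$, and let $\xi_1\le\dots\le\xi_{k-1}$ be the squared singular values of $G$ without column $i$. Then $\Tr R^{(i)}=\sum_j(\xi_j+\lambda)^{-1}$ is decreasing in each $\xi_j$. The conditional mean of $R_{ii}$ given the other columns is
\[
\E_\gamma\Big(\lambda+\gamma_0^2+\sum_{j=1}^{k-1}\frac{\lambda\gamma_j^2}{\xi_j+\lambda}\Big)^{-1},\qquad\gamma\sim\mathcal N(0,I_k),
\]
which is increasing in each $\xi_j$. Association gives $\E[R_{ii}\Tr R^{(i)}]\le\E R_{ii}\,\E\Tr R^{(i)}$. Hence
\[
h'\le\Big(1-\frac1k\Big)h^2+mh-k .
\]
This also holds for $k=1$, where $(\Tr R)^2=\Tr R^2$.

The function $h_0=\sqrt{k+m^2/4}-m/2$ solves $h_0^2+mh_0=k$, so
\[
h_0'=-\frac{h_0^2}{h_0^2+k}\ge-\frac{h_0^2}{k}=\Big(1-\frac1k\Big)h_0^2+mh_0-k .
\]
It follows that $(h_0-h)'\ge0$ wherever $h_0>h$. If $h_0-h$ were positive at some point, it would be nondecreasing from that point on. This is impossible, because both functions tend to zero as $m\to\infty$.
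\end{proof}

\subsection{Step 4: Remove the signal}

\begin{lem}\label{lem:remove}
Let $Z\in\R^{d\times d}$ be deterministic with rank at most $r<d$, and put $k=d-r$. For every $m>0$ and every bounded nonincreasing $F\ge0$,
\[
\E\sum_if_m(s_i(Z+G_d))\ \ge\ \E\sum_iF(s_i(G_k))-\sqrt d\int_0^\infty(F-f_m)_+ .
\]
\end{lem}

\begin{proof}
Let $X=Z+G_d$. After a rotation, we may assume that the last $k$ columns of $Z$ vanish. As a function of the first $r$ columns of $X$, choose $Q\in\R^{d\times k}$ with orthonormal columns orthogonal to them. Then $Q^TX=[\,0\ \ G'\,]$, where $G'$ has the law of $G_k$.

The matrix $G'G'^T=Q^TXX^TQ$ is a compression of $XX^T$. By Cauchy interlacing, the $j$th smallest singular value of $X$ is at most that of $G'$, for each $j\le k$. So $\sum_iF(s_i(X))\ge\sum_iF(s_i(G'))$. Finally, $f_m\ge F-(F-f_m)_+$, and Lemma~\ref{lem:upper} with $\Sigma=I$ bounds the contribution of $(F-f_m)_+$.
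\end{proof}

\subsection{Step 5: Combine the estimates}

Part (i) is \eqref{eq:ridgebound} with $\Sigma=(\tau^2/d)I$. For the other parts, multiply $X$ by $\sqrt d/\tau$ and keep the name $Z$ for the rescaled signal. Then
\[
\cV=\E\sum_if_m(s_i(Z+G_d)),\qquad m=\sqrt d/\rho,\qquad k=d-r .
\]

\paragraph{First bound in (ii).}
Take $F(s)=f_m(\max(s,m))$, and let $\delta=\frac12-\frac\pi8$. By \eqref{eq:f}, we have $\int(F-f_m)_+=\delta/m$ and $\int F=(\frac\pi4+\delta)/m$. Since $F(s)\le s^{-2}$,
\[
\int_0^\infty F(s)\min(1,ks^2)\,ds\le\int_0^\infty\min(s^{-2},k)\,ds=2\sqrt k .
\]
Lemmas~\ref{lem:lower} and \ref{lem:remove} now give
\[
\cV\ge\frac{(\frac\pi4+\delta)\E\chi_k-\delta\sqrt d}{m}-2k=\frac\pi4\rho-\Big(\frac\pi4+\delta\Big)\frac{\sqrt d-\E\chi_k}{m}-2k .
\]
The bound follows because $\frac\pi4+\delta<1$ and $\sqrt d-\E\chi_k\le\sqrt d-\sqrt{d-r-1}\le(r+1)/\sqrt d$.

\paragraph{Second bound in (ii).}
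Take $F(s)=(s^2+3m^2)^{-1}$. Then $F(s)>f_m(s)$ exactly when $s<m$, so
\[
\int_0^\infty(F-f_m)_+=\frac1m\Big(\frac{\pi}{6\sqrt3}-\frac\pi8+\frac14\Big)<\frac{0.16}{m}.
\]
Lemma~\ref{lem:stieltjes}, applied at $\sqrt3\,m$, gives $\E\sum_iF(s_i(G_k))\ge\sqrt{k/3}\,/m-\frac12$. Lemma~\ref{lem:remove} completes the proof of (ii).

\paragraph{Part (iii).}
The limit $\pi/4$ follows from (i) and the first bound in (ii). For the limit $1/2$, define
\[
\varphi(\lambda)=\E\sum_i\frac{\lambda}{s_i(Z+G_d)^2+\lambda}.
\]
This function is concave, and $\varphi'(m^2)=\cV$. A perturbation of rank $r$ changes the number of singular values below any level by at most $r$. So replacing $Z$ by zero changes $\varphi$ by at most $r$, and Lemma~\ref{lem:stieltjes} gives
\[
\big|\varphi(\lambda)-\sqrt{d\lambda}\big|\le r+1+\lambda/2 .
\]
We have $m\sqrt d=d/\rho$ and $m/\sqrt d=1/\rho$. Under the stated conditions, the concave functions $u\mapsto\varphi(um^2)/(m\sqrt d)$ therefore converge pointwise to $\sqrt u$ on $(0,\infty)$. Their derivatives at $u=1$ equal $\cV/\rho$, and by concavity they converge to $1/2$. \qed

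\section{Proof of Theorem~\ref{thm:worst} (Worst Case)}\label{app:worst}

We rescale so that $\mu=1$ and $\tau=\rho$. After a rotation, every model in the class can be written as
\[
x=\Sigma^{1/2}g,\qquad y=b^Tg+\sigma\varepsilon,\qquad\|b\|^2+\sigma^2\le1,
\]
where $(g,\varepsilon)$ is standard Gaussian and $\Sigma=\diag(\ell_1,\dots,\ell_d)\succeq0$. We call such a $\Sigma$ \emph{$r$-admissible} if there is a set $J$ of bulk indices, omitting at most $r$ spike indices, with $\sum_{j\in J}\ell_j\le\rho^2$.

The data matrix is $X=G\Sigma^{1/2}$, where $G$ is standard Gaussian with columns $g_1,\dots,g_d\in\R^n$. Let $\Sigma^{(j)}$ be $\Sigma$ with $\ell_j$ replaced by zero. We use the helper variables
\[
K=I+G\Sigma G^T,\qquad K_j=I+G\Sigma^{(j)}G^T,
\]
\[
\alpha_j=g_j^TK_j^{-1}g_j,\qquad\alpha_j'=g_j^TK_j^{-2}g_j,\qquad q_j=\ell_j\alpha_j .
\]
The matrix $K_j$ is independent of $g_j$, and the Sherman--Morrison formula gives $K^{-1}g_j=K_j^{-1}g_j/(1+q_j)$. Since $\Sigma^{1/2}\hat\beta=\Sigma G^TK^{-1}Y$, the variance due to unit label noise is
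\[
V(n,\Sigma):=\E\|\Sigma G^TK^{-1}\|_F^2=\sum_j\E\,\omega_j,
\]
where
\begin{equation}\label{eq:omega}
\omega_j=\frac{\ell_j^2\alpha_j'}{(1+q_j)^2}=\ell_j\big[X^TX(X^TX+I)^{-2}\big]_{jj}\le\frac{\ell_j}4 .
\end{equation}

\subsection{Step 1: Reduce the risk to variance terms}

\begin{lem}\label{lem:reduce}
We have $\E(y-x^T\hat\beta)^2\le\sigma^2\big(1+V(n,\Sigma)\big)+\sum_jb_j^2\big(1+V(n,\Sigma^{(j)})\big)$.
\end{lem}

\begin{proof}
Put $T=\Sigma G^TK^{-1}G$. The risk equals $\sigma^2(1+V(n,\Sigma))+\E\|(I-T)b\|^2$. Changing the signs of columns of $G$ preserves its law and conjugates $T$ by the corresponding diagonal sign matrix. Hence $\E(I-T)^T(I-T)$ is diagonal, and it suffices to bound $\E\|(I-T)e_j\|^2$. We have
\[
(I-T)e_j=\frac{e_j-\Sigma^{(j)}G^TK_j^{-1}g_j}{1+q_j}.
\]
The two vectors in the numerator are orthogonal, and $\Sigma^{(j)}G^TK_j^{-1}$ does not depend on $g_j$. Dropping the denominator gives $\E\|(I-T)e_j\|^2\le1+V(n,\Sigma^{(j)})$.
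\end{proof}

\subsection{Step 2: Bound the contribution of the bulk}

\begin{lem}\label{lem:bulk}
Let $\Sigma$ be $r$-admissible and let $k=n-r\ge1$. Then
\[
\E\sum_{j\in J}\omega_j\ \le\ H_k:=\min\left\{\frac\pi4\rho,\ \ P(\rho)-1+2\rho^2\sqrt{\frac{1+\rho^2}{k}}\right\}.
\]
\end{lem}

\begin{proof}
For the first bound, condition on the spike columns of $X$ and regard them as the deterministic matrix $Z$. Then apply \eqref{eq:ridgebound} to the covariance obtained from $\Sigma$ by setting its spike entries to zero.

For the second bound, let $\epsilon=(1+\rho^2)/k$. If $\epsilon>1$, the bound follows from \eqref{eq:omega}, so assume $\epsilon\le1$. Let $v=P(\rho)-1$, which satisfies $\rho^2=4v(1+v)$.

\emph{A deterministic inequality.} For every $q\ge0$, the AM--GM inequality gives
\[
q\le v+\frac{(1+q)^2}{4(1+v)}=v\left(1+\frac{(1+q)^2}{\rho^2}\right).
\]
Applying this with $q=q_j$, we get
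\[
\alpha_j\omega_j=\frac{q_j\,\ell_j\alpha_j'}{(1+q_j)^2}\le v\left(\frac{\ell_j\alpha_j'}{(1+q_j)^2}+\frac{\ell_j\alpha_j'}{\rho^2}\right).
\]
Put $D=\Tr K^{-1}$ and $D'=\Tr K^{-2}$. The two terms on the right satisfy
\[
\sum_{j\in J}\frac{\ell_j\alpha_j'}{(1+q_j)^2}\le\Tr\big[K^{-2}(K-I)\big]=D-D',
\qquad
\sum_{j\in J}\frac{\ell_j\alpha_j'}{\rho^2}\le D'+\sum_{j\in J}\frac{\ell_j}{\rho^2}\,|\alpha_j'-D'| .
\]
By \eqref{eq:omega}, we also have $D\omega_j\le\alpha_j\omega_j+\frac{\ell_j}4|\alpha_j-D|$. Summing over $J$ and using $v/\rho^2\le\frac14$ gives
\begin{equation}\label{eq:det}
\sum_{j\in J}\omega_j\le v+\sum_{j\in J}\frac{\ell_j}{4}\cdot\frac{|\alpha_j-D|+|\alpha_j'-D'|}{D}.
\end{equation}

\emph{The denominator.} As a function of the spike columns of $G$, choose $Q\in\R^{n\times k}$ with orthonormal columns orthogonal to them. By Cauchy--Schwarz, $D\ge\Tr(Q^TK^{-1}Q)\ge k^2/\Tr(Q^TKQ)$. Therefore
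\[
\frac1D\le\frac1k\Big(1+\sum_{j\in J}\ell_j\frac{\|Q^Tg_j\|^2}{k}\Big).
\]
Each $\|Q^Tg_j\|^2/k$ has mean one and second moment at most three. Hence $\E D^{-1}\le\epsilon$, and Minkowski's inequality gives $\E D^{-2}\le3\epsilon^2$.

\emph{The numerator.} Let $D_j=\Tr K_j^{-1}$ and $D_j'=\Tr K_j^{-2}$. Since $K_j\succeq I$, rank-one interlacing shows that $D_j-D$ and $D_j'-D'$ lie in $[0,1]$. Given $K_j$, the variables $\alpha_j$ and $\alpha_j'$ have means $D_j$ and $D_j'$, and both have variance at most $2D_j$. By Cauchy--Schwarz,
\[
\E\frac{|\alpha_j-D|}{D}\le\E\frac1D+\left(\E\frac{(\alpha_j-D_j)^2}{D_j}\right)^{1/2}\left(\E\frac{D_j}{D^2}\right)^{1/2}\le\epsilon+\sqrt{2(\epsilon+3\epsilon^2)}\le4\sqrt\epsilon .
\]
The same argument bounds $\E[|\alpha_j'-D'|/D]$. Taking expectations in \eqref{eq:det} now gives $v+2\rho^2\sqrt\epsilon$.
\end{proof}

\subsection{Step 3: Add the spikes one at a time}

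\begin{lem}\label{lem:spikes}
Let $k\ge2$ and $r\ge0$. Every $r$-admissible $\Sigma$ satisfies
\[
1+V(k+r,\Sigma)\le\frac{k+r-1}{k-1}\,(1+H_k).
\]
\end{lem}

\begin{proof}
We use induction on $r$ with $k$ fixed. The case $r=0$ is Lemma~\ref{lem:bulk}. Let $r\ge1$, so that $n=k+r\ge3$, and let $j$ be a spike index. By \eqref{eq:omega}, we have $\omega_j\le\alpha_j'/\alpha_j^2$.

The matrix $K_j$ is independent of $g_j$, and its law is invariant under orthogonal conjugation. We may therefore replace $g_j$ by $\|g_j\|e_n$. Since $\E\|g_j\|^{-2}=1/(n-2)$,
\[
\E\,\omega_j\le\frac1{n-2}\,\E\left\|\frac{K_j^{-1}e_n}{e_n^TK_j^{-1}e_n}\right\|^2 .
\]
Let $\tilde G$ consist of the first $n-1$ rows of $G$, let $\gamma^T$ be the last row, and put $\tilde K=I+\tilde G\Sigma^{(j)}\tilde G^T$. Block inversion gives
\[
\frac{K_j^{-1}e_n}{e_n^TK_j^{-1}e_n}=\begin{bmatrix}-\tilde K^{-1}\tilde G\Sigma^{(j)}\gamma\\1\end{bmatrix}.
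\]
The expected squared norm of this vector is $1+V(n-1,\Sigma^{(j)})$. The matrix $\Sigma^{(j)}$ is $(r-1)$-admissible, so the induction hypothesis gives
\[
\E\,\omega_j\le\frac1{n-2}\cdot\frac{n-2}{k-1}\,(1+H_k)=\frac{1+H_k}{k-1}.
\]
There are at most $r$ spike indices. Adding Lemma~\ref{lem:bulk}, we get $1+V(n,\Sigma)\le(1+H_k)\big(1+\frac r{k-1}\big)$.
\end{proof}

\subsection{Step 4: Construct the extremal examples}

\begin{lem}\label{lem:example}
Let $n\ge2$ and $p\ge1$. If $0\le r\le n-2$ and $k=n-r$, then
\[
W(n,r,\rho)\ge\frac{n-1}{n-r-1}\left(1+V\Big(k,\frac{\rho^2}{p}I_p\Big)\right).
\]
If $r\ge n-1$, then $W(n,r,\rho)=\infty$.
\end{lem}

\begin{proof}
Since $W$ is nondecreasing in $r$, we may assume $r\le n-1$. Take $\Sigma=\diag(LI_r,\frac{\rho^2}pI_p)$, $b=0$ and $\sigma=1$. Write $G=[G_{s}\ \ G_{b}]$ for the spike and bulk columns. The risk is $1+\E\|w_s\|^2+\E\|w_b\|^2$, where $(w_s,w_b)=\Sigma^{1/2}\hat\beta$ minimizes
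\[
\|Y-G_sw_s-G_bw_b\|^2+\frac1L\|w_s\|^2+\frac p{\rho^2}\|w_b\|^2 .
\]
The matrix $G_s$ has full column rank almost surely. So, as $L\to\infty$, the minimizer converges to the one with no penalty on $w_s$. By Fatou's lemma, $W$ is at least the risk of this limit.

As a function of $G_s$, choose $Q\in\R^{n\times k}$ with orthonormal columns orthogonal to its range. In the limit, $w_b$ solves the ridge problem with data $(Q^TG_b,Q^TY)$. These data are standard Gaussian and independent of $G_s$, so $\E[\|w_b\|^2\mid G_s]=V(k,\frac{\rho^2}pI_p)$. The remaining coordinates are
\[
w_s=G_s^\dagger(Y-G_bw_b).
\]
Given $G_s$, the vector $G_s^\dagger Y$ and the columns of $G_s^\dagger G_b$ are independent $\mathcal N(0,(G_s^TG_s)^{-1})$ vectors. They are also independent of $(Q^TG_b,Q^TY)$, and hence of $w_b$. Thus
\[
\E\|w_s\|^2=\E\Tr(G_s^TG_s)^{-1}\cdot\big(1+\E\|w_b\|^2\big).
\]
Each diagonal entry of $(G_s^TG_s)^{-1}$ has the law of $1/\chi^2_{n-r+1}$. The expected trace is therefore $r/(n-r-1)$ if $r\le n-2$, and infinite if $r=n-1$.
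\end{proof}

\subsection{Step 5: Combine the estimates}

The case $r\ge n-1$ is contained in Lemma~\ref{lem:example}. Let $r\le n-2$.

\paragraph{Upper bounds.} If $\Sigma$ is $r$-admissible, then so is each $\Sigma^{(j)}$. Lemmas~\ref{lem:reduce} and \ref{lem:spikes} give $B\le1+H_k$. This proves the upper bounds in (i) and (ii).

\paragraph{Lower bounds.} Lemma~\ref{lem:example} gives $B\ge1+V(k,\frac{\rho^2}pI_p)$ for every $p$. When $p=k$, this variance is $\cV$ for the fixed-signal model of size $k\times k$ with $Z=0$. By Theorem~\ref{thm:fixed}(ii),
\[
B\ge\frac12+\Big(\frac1{\sqrt3}-0.16\Big)\rho\ge\frac12+\frac\pi8\rho
\qquad\text{and}\qquad
B\ge\Big(\frac\pi4-\frac1k\Big)\rho-2k .
\]
This completes (i) and (iii). Finally, fix $\rho$ and take $p=\lceil k\rho^2/(1+\rho^2)\rceil$. By Example~\ref{ex:mp}, the lower bound tends to $P(\rho)$ as $k\to\infty$. Both bounds on $B$ depend on $(n,r)$ only through $k$, so the convergence in (ii) is uniform in $r$. \qed

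\section{Proof of Proposition~\ref{prop:adaptive} (Adaptive Spikes)}\label{app:adaptive}

Let $(s_i,u_i,v_i)$, for $i\le r$, be the $r$ smallest singular values of $A$ with their singular vectors. Take
\[
Z=\sum_{i\le r}(\mu-s_i)\,u_iv_i^T .
\]
Then $r$ singular values of $X=Z+A$ equal $\mu$. By \eqref{eq:f}, we get $\cV\ge\frac{\tau^2}d\cdot\frac r{4\mu^2}=\frac{r\rho^2}{4d}$.

Conversely, a perturbation of rank at most $r$ changes the number of singular values in any interval by at most $2r$. Each set $\{f_\mu>t\}$ is an interval, and it is empty for $t\ge1/(4\mu^2)$. Integrating over $t$ gives
\[
\sum_if_\mu(s_i(X))\le\sum_if_\mu(s_i(A))+\frac{r}{2\mu^2}.
\]
We multiply by $\tau^2/d$, take expectations, and apply Theorem~\ref{thm:fixed}(i) with $Z=0$. \qed

\end{document}
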